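# Sharp Error Tolerances for Entropy-Like Proximal Point Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng analyzed an inexact proximal point method with ϕ-divergence for maximizing a nonconcave function over the orthant $\Re^m_+$. Each step passes an ascent test and has a gradient error of at most $\delta_k\to0$. He obtained a stationary cluster point for $m\le2$ and left higher dimensions open. We determine the accuracy that higher dimensions require, assuming a bounded level set, nonincreasing tolerances, and a kernel that vanishes to a fixed order at 1. For the usual second-order kernels and quadratic objectives, some cluster point is stationary if $\liminf\sqrt k\,\delta_k=0$, all are if $\sqrt k\,\delta_k\to0$, and the iterates converge if $\sum\delta_k/\sqrt k<\infty$. For analytic objectives, the iterates converge to a stationary point if $\delta_k=O(k^{-s})$ for every $s<1$. These conditions allow nonsummable errors and suffice in every dimension. For $m\ge6$, each is also necessary for its conclusion to hold throughout the class. We obtain a further sharp condition under a gradient inequality weaker than the Kurdyka-Łojasiewicz inequality, and give an application to the inexact EM algorithm.

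**Key words.** Proximal point method, ϕ-divergence, nonsummable errors, stationary point, Łojasiewicz inequality, EM algorithm.

## 1 Introduction

Entropy-like proximal point methods keep their iterates positive by using a ϕ-divergence as the proximity term. Their convergence is known for concave problems [11] and, with the logarithmic kernel, for quasiconcave ones [8]. Tseng [15] took up the nonconcave case because of its connection with the EM algorithm. His method accepts any point that passes an ascent test and satisfies the optimality equation of the subproblem to within $\delta_k\to0$. For maximization over $\Re^m_+$, he proved that all cluster points are stationary when $m=1$ and that at least one is when $m=2$ [15, Thm. 2]. He left $m\ge3$ open. The difficulty is that a small coordinate moves very little even when its partial derivative is positive, so the iterates can linger near nonstationary boundary points [6].

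The strongest positive results we know in arbitrary dimension are those of Chen and So [7] and Chen, Fan and So [5]. They prove convergence of Bregman proximal methods under a scaled Kurdyka-Łojasiewicz (KŁ) inequality, which holds for subanalytic objectives and entropy-type kernels. Their constraints are more general than ours, and their framework can handle exact steps of Tseng's method for such objectives and second-order kernels. However, it requires a relative error condition, which Tseng's inexact steps need not satisfy. In the Euclidean KŁ theory, Frankel, Garrigos and Peypouquet [10] allow absolute errors that are summable. Nonsummable errors have been studied for monotone inclusions; see [13] and references therein. On the negative side, Ding and Toh [9] construct smooth objectives for which entropic mirror descent has some nonstationary cluster points.

We give conditions on $\delta_k$ that extend Tseng's theorem to every dimension, and we show that they cannot be weakened. They are not summability conditions. With a second-order kernel and a quadratic objective, for example, $\delta_k=(k+1)^{-0.51}$ ensures convergence to a stationary point. In contrast, there is one quadratic in six variables for which $\delta_k=\epsilon(k+1)^{-1/2}$ permits a sequence with no stationary cluster point, however small $\epsilon>0$ is. In particular, Tseng's theorem does not extend to all dimensions under $\delta_k\to0$ alone.

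Section 2 describes the method. In Section 3 we show, for any continuously differentiable objective with a bounded level set, that a nonstationary cluster point forces slow convergence of the objective values (Thm. 1). This lets us prove stationarity without first proving that the iterates converge, which is the route taken in [5, 7]. Section 4 contains the main convergence result (Thm. 2) and a lemma for checking its assumptions. Section 5 proves the converse for $m\ge6$ (Thm. 3 and Cor. 1). In Section 6 we strengthen the interior result [15, Thm. 1 and Lemma 1] to convergence of the whole sequence, for analytic likelihoods, smooth divergences and suitable nonsummable errors.

We write $\Re^m_+$ and $\Re^m_{++}$ for the nonnegative and positive orthants, $\|\cdot\|$ for the Euclidean norm, and $\nabla_iJ$ for the $i$th partial derivative of $J$. The gradient of $D$ in its first argument is $\nabla_1D$. The letters $c,C$ denote positive constants that are independent of the iteration index and may change from line to line.

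## 2 The Inexact Proximal Point Method

We consider the maximization of $J$ over $\Re^m_+$ under the assumptions of [15, Thm. 2]:

**A1:** $J$ is continuously differentiable on an open set containing $\Re^m_+$, $\phi^0\in\Re^m_{++}$, and $\Phi^0:=\{\phi\in\Re^m_+:J(\phi)\ge J(\phi^0)\}$ is bounded.

Call $\phi\in\Re^m_+$ *complementary* if $\phi_i\nabla_iJ(\phi)=0$ for all $i$, and *stationary* if also $\nabla J(\phi)\le0$.

Let $\Psi$ be the set of strictly convex, continuously differentiable $\psi:\Re_{++}\to\Re$ with $\psi(1)=\psi'(1)=0$ and $\psi'(t)\to-\infty$ as $t\to0^+$. Fix $\psi\in\Psi$ and put
$$D(\phi,\theta):=\sum_{i=1}^m\theta_i\,\psi(\phi_i/\theta_i).\tag{1}$$
The method [15, (8)] chooses any $\phi^{k+1}\in\Re^m_{++}$ such that
$$\|\nabla J(\phi^{k+1})-\nabla_1D(\phi^{k+1},\phi^k)\|\le\delta_k,\qquad J(\phi^{k+1})-D(\phi^{k+1},\phi^k)\ge J(\phi^k).\tag{2}$$
We call such a sequence a *run*. Runs exist by [15, Thm. 2(a)]. Throughout, $\{\delta_k\}$ is nonnegative, nonincreasing and tends to zero. Our sufficient conditions apply to any other tolerances tending to zero once $\delta_k$ is replaced by $\sup_{l\ge k}\delta_l$.

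Since $\psi$ decreases on $(0,1]$ and $\psi(t)/t$ increases on $[1,\infty)$, every neighborhood $V$ of 1 admits $c>0$ with
$$\psi(t)\ge c\max\{1,t\}\qquad\forall t\notin V.\tag{3}$$
Most of our results use the following assumption on the kernel.

**A2:** For some $p>1$, the ratio $\psi(t)/|t-1|^p$ is bounded above and bounded away from zero for $t\ne1$ near 1.

The four kernels listed in [15], namely $t-1-\ln t$, $t\ln t-t+1$, $(\sqrt t-1)^2$ and $t+t^{-1}-2$, satisfy A2 with $p=2$. Convexity gives $|\psi'(t)|\,|t-1|\le\psi(2t-1)$ for $t>1/2$. Hence A2 yields $\kappa\ge1$ such that
$$\kappa^{-1}|t-1|^p\le\psi(t)\le\kappa|t-1|^p,\qquad|\psi'(t)|\le\kappa|t-1|^{p-1}\qquad\forall t\in[\tfrac12,2].\tag{4}$$
Under A2 we set $q:=p/(p-1)$ and
$$|g|_\phi:=\Big(\sum_i\phi_i|g_i|^q\Big)^{1/q}.$$

Along a run, $\phi^k$ stays in the compact set $\Phi^0$ and $J(\phi^k)$ increases to a limit $J^\infty$. Define
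$$r_k:=J^\infty-J(\phi^k),\qquad\Delta_k:=r_k-r_{k+1},$$
$$t_i^k:=\phi_i^{k+1}/\phi_i^k,\qquad e_i^k:=\nabla_iJ(\phi^{k+1})-\psi'(t_i^k).$$
Then (2) says that $\|e^k\|\le\delta_k$ and $D(\phi^{k+1},\phi^k)\le\Delta_k$.

**Lemma 1** *Under A1, every run has the following properties.*

(a) *There exist $L,M\ge1$ with $M\exp(-Lk)\le\phi_i^k\le M$ for all $i$ and all $k\ge1$.*

(b) *Every cluster point is complementary.*

(c) *If A2 holds, then $\|\phi^{k+1}-\phi^k\|^p\le C\Delta_k$ and $|\nabla J(\phi^{k+1})-e^k|_{\phi^{k+1}}^q\le C\Delta_k$.*

**Proof.** (a) Let $M\ge1$ bound all coordinates on $\Phi^0$. The numbers $\psi'(t_i^k)=\nabla_iJ(\phi^{k+1})-e_i^k$ are bounded. Hence the ratios $t_i^k$ are bounded away from zero, which gives the lower bound.

(b) Let $\phi^{k+1}\to\bar\phi$ along a subsequence, with $\bar\phi_i>0$. We have $\phi_i^{k+1}\psi(t_i^k)/t_i^k\le\Delta_k\to0$. By (3), $t_i^k\to1$ along the subsequence, so $\nabla_iJ(\bar\phi)=0$.

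(c) By (3) and (4), $\psi(t)\ge c|t-1|^p/\max\{1,t\}^{p-1}$ for all $t>0$. Thus
$$\phi_i^k\psi(t_i^k)\ge cM^{1-p}|\phi_i^{k+1}-\phi_i^k|^p.$$
Again by (3) and (4), $t|\psi'(t)|^q\le C\psi(t)$ on any set where $\psi'$ is bounded. Thus $\phi_i^{k+1}|\psi'(t_i^k)|^q\le C\phi_i^k\psi(t_i^k)$. Summing over $i$ proves both estimates. ■

## 3 Stationarity and the Rate of Ascent

At iteration $k$, no coordinate is smaller than $M\exp(-Lk)$. A coordinate whose partial derivative stays above a positive constant grows geometrically, and it can do so for only $O(k)$ steps. The iterates must therefore travel a fixed distance within $O(k)$ steps, and the ascent test turns this motion into a gain in $J$. To quantify the gain, let
$$\chi(s):=\min\{\psi(1-s),\psi(1+s)\}/s,\qquad0<s<1.$$
By convexity, $\psi(1\pm s)/s$ and $\chi(s)$ are nondecreasing in $s$.

**Theorem 1** *Assume A1, let $\psi\in\Psi$, and consider any run.*

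(a) *If a subsequence $\{\phi^k\}_{k\in K}$ converges to a nonstationary point, then there is $\epsilon>0$ such that $r_k\ge\epsilon\chi(\epsilon/k)$ for all large $k\in K$. Under A2, this implies $\liminf_{k\in K}k^{p-1}r_k>0$.*

(b) *If A2 holds and $\nabla J$ is Lipschitz continuous on $\Phi^0$, then*
$$\max_i\nabla_iJ(\phi^k)\le\max\big\{4\delta_k,\ C(k^{p-1}r_k)^{1/(p+1)}\big\}\qquad\forall k\ge1.$$

**Proof.** Given $\eta>0$, choose $\tau\in(1,2]$ with $\psi'(\tau)\le\eta/4$. Choose $\rho\in(0,1]$ so that $\|\nabla J(\phi)-\nabla J(\theta)\|_\infty\le\eta/2$ whenever $\phi,\theta\in\Phi^0$ and $\|\phi-\theta\|_\infty\le\rho$. We claim that, for $k\ge1$,
$$\nabla_iJ(\phi^k)\ge\eta\ge4\delta_k\quad\Longrightarrow\quad r_k\ge\rho\,\chi\Big(\frac{\rho\ln\tau}{2LMk}\Big).\tag{5}$$

Suppose $\phi^{k+1},\dots,\phi^{k+n}$ all lie within $\rho$ of $\phi^k$ in the maximum norm. Then $\psi'(t_i^l)\ge\eta/4$, and so $t_i^l\ge\tau$, for $k\le l<k+n$. Lemma 1(a) gives $n\le Lk/\ln\tau$. Since $Lk/\ln\tau\ge1$, there must exist $n\le2Lk/\ln\tau$ and an index $j$ for which $h:=\phi_j^{k+n}-\phi_j^k$ satisfies $|h|>\rho$.

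Put $\Theta:=\sum_{l=k}^{k+n-1}\phi_j^l\le nM$. Jensen's inequality gives
$$r_k\ge\sum_{l=k}^{k+n-1}\phi_j^l\,\psi(t_j^l)\ge\Theta\,\psi(1+h/\Theta)=|h|\,\frac{\psi(1+h/\Theta)}{|h|/\Theta}.$$
Since $|h|/\Theta\ge\rho\ln\tau/(2LMk)$, this proves (5).

In (a), Lemma 1(b) shows that the limit has a positive partial derivative. Apply (5) with $\eta$ equal to half of it. Under A2, we also have $\chi(s)\ge s^{p-1}/\kappa$ for $s\le1/2$.

For (b), suppose $\eta:=\max_i\nabla_iJ(\phi^k)>4\delta_k$. This number is bounded above independently of $k$. By (4), we may therefore take $\rho=c\eta$ and $\tau=1+c\eta^{q-1}$ with a small fixed $c$. Then (5) gives $r_k\ge c\eta(\eta^q/k)^{p-1}=c\eta^{p+1}k^{1-p}$. ■

## 4 Convergence in Arbitrary Dimension

To apply Thm. 1 we need upper bounds on $r_k$. We obtain them from one of the following assumptions, required at each complementary point $\bar\phi\in\Phi^0$. In the second, $a>1$ is fixed.

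**A3:** For every $\epsilon>0$, we have $J(\bar\phi)-J(\phi)\le\epsilon|\nabla J(\phi)|_\phi$ for all $\phi\in\Re^m_{++}$ sufficiently near $\bar\phi$.

**A4($a$):** There exist $C>0$, $\gamma>1$ and a neighborhood $U$ of $\bar\phi$ such that
$$J(\bar\phi)-J(\phi)\le C\big(\|e\|^a+|\nabla J(\phi)-e|_\phi^\gamma\big)\qquad\forall\phi\in U\cap\Re^m_{++},\ e\in\Re^m.$$

The left side is locally bounded. Hence A4($a$) needs checking only when both terms on the right are small, and it remains true if $a$ or $\gamma$ is decreased. The two exponents are kept separate because only $a$ affects the admissible tolerances. Lemma 3 below shows that quadratic functions satisfy A4(2), analytic functions satisfy A4($a$) for some $a>1$, and concave or definable functions satisfy A3.

The next lemma converts these assumptions into rates. The two-case argument in part (a) is adapted from Attouch and Bolte [1]. Rates for objective values were also used to prove convergence of interior iterates for quadratic problems in [16].

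**Lemma 2** *Let $p>1$ and $q=p/(p-1)$. Let $\{r_k\}$ and $\{\alpha_k\}$ be nonnegative and nonincreasing, with $r_k\to0$, and put $\Delta_k=r_k-r_{k+1}$.*

(a) *Suppose $r_{k+1}\le\max\{\alpha_k,\epsilon_k\Delta_k^{1/q}\}$ for all large $k$, where $0<\epsilon_k\downarrow0$. Then*
$$r_{2k}\le\alpha_k+o(k^{1-p}).\tag{6}$$

(b) *Suppose $r_{k+1}\le\max\{\alpha_k,C\Delta_k^{\gamma/q}\}$ for all large $k$, where $\gamma>1$. Then (6) holds. If also $\sum_{k\ge1}(\alpha_k/k)^{1/p}<\infty$, then $k^{p-1}r_k\to0$ and $\sum_k\Delta_k^{1/p}<\infty$.*

**Proof.** We may assume $r_k>0$ for all $k$.

(a) Let $k$ be large and suppose $r_{2k}>\alpha_k$. For $k\le l<2k$ we have $r_{l+1}>\alpha_l$, and hence $\Delta_l\ge(r_{l+1}/\epsilon_k)^q$. If $r_{l+1}\le r_l/2$ for at least half of these $l$, then $r_{2k}\le2^{-k/2}r_0$. Otherwise, at least half of them satisfy
$$r_{l+1}^{1-q}-r_l^{1-q}\ge(q-1)\Delta_lr_l^{-q}\ge(q-1)(2\epsilon_k)^{-q},$$
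and summing gives $r_{2k}^{1-q}\ge ck\epsilon_k^{-q}$. In every case,
$$r_{2k}\le\alpha_k+2^{-k/2}r_0+C\epsilon_k^pk^{1-p}.\tag{7}$$

(b) Since $\Delta_k\le r_k$, part (a) applies with $\epsilon_k=Cr_k^{(\gamma-1)/q}$. Now suppose the series converges. Its terms are nonincreasing and hence $o(1/k)$, which means $k^{p-1}\alpha_k\to0$. By (6) and monotonicity, $k^{p-1}r_k\to0$. Consequently $\epsilon_k=O(k^{-\nu})$ for some $\nu>0$. Hölder's inequality and (7) give, for large $n$,
$$\sum_{2^n\le k<2^{n+1}}\Delta_k^{1/p}\le\big(2^{n(p-1)}r_{2^n}\big)^{1/p}\le\big(2^{n(p-1)}\alpha_{2^{n-1}}\big)^{1/p}+C2^{-n\nu}.$$
The right side is summable by Cauchy's condensation test. ■

We can now state the main result.

**Theorem 2** *Let $m\ge1$, assume A1 and A2, and let $\{\phi^k\}$ be any run.*

(a) *If A4($a$) holds and $\liminf_kk^{p-1}\delta_k^a=0$, then some cluster point is stationary.*

(b) *If A4($a$) holds and $k^{p-1}\delta_k^a\to0$, then every cluster point is stationary.*

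(c) *If A4($a$) holds and $\sum_{k\ge1}(\delta_k^a/k)^{1/p}<\infty$, then $\sum_k\|\phi^{k+1}-\phi^k\|<\infty$ and $\{\phi^k\}$ converges to a stationary point.*

(d) *If A3 holds and $\delta_k=O(k^{1-p})$, then every cluster point is stationary.*

**Proof.** The set $\Omega$ of cluster points is compact, and $\operatorname{dist}(\phi^k,\Omega)\to0$. Each point of $\Omega$ is complementary and has objective value $J^\infty$.

Assume A4($a$). Cover $\Omega$ by finitely many of its open neighborhoods $U$, and let $\gamma$ be the smallest of the associated exponents. Taking $\phi=\phi^{k+1}$ and $e=e^k$, we obtain from Lemma 1(c) that
$$r_{k+1}\le\max\{C\delta_k^a,\ C\Delta_k^{\gamma/q}\}\qquad\text{for all large }k.$$
Thus Lemma 2(b) applies with $\alpha_k=C\delta_k^a$.

In case (a), (6) gives a subsequence along which $k^{p-1}r_k\to0$. By Thm. 1(a), every cluster point of this subsequence is stationary. In case (b), (6) and monotonicity give $k^{p-1}r_k\to0$, so Thm. 1(a) applies to every convergent subsequence. In case (c), Lemmas 2(b) and 1(c) give finite length together with $k^{p-1}r_k\to0$. Hence the run converges and its limit is stationary.

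For (d), apply the covering argument to A3 for each $\epsilon>0$. Lemma 1(c) gives $|\nabla J(\phi^{k+1})|_{\phi^{k+1}}\le C(\delta_k+\Delta_k^{1/q})$. Hence there exist $0<\epsilon_k\downarrow0$ such that
$$r_{k+1}\le\epsilon_k\max\{\delta_k,\Delta_k^{1/q}\}\qquad\text{for all large }k.$$
Lemma 2(a), with $\alpha_k=\epsilon_k\delta_k$, yields $k^{p-1}r_k\to0$. Thm. 1(a) completes the proof. ■

The following lemma verifies A3 and A4($a$). It uses two published inequalities for a continuously differentiable function $F$ near a critical point $\bar u$.

- If $F$ is subanalytic, for instance real analytic, then $|F(u)-F(\bar u)|\le C\|\nabla F(u)\|^a$ near $\bar u$ for some $a\in(1,2]$. This is the Łojasiewicz inequality; see [3, Thm. 3.1].
- If $F$ is definable in an o-minimal structure on the real field, then $\zeta'(F(\bar u)-F(u))\|\nabla F(u)\|\ge1$ for all $u$ near $\bar u$ with $F(u)<F(\bar u)$. Here $\zeta$ is a continuous concave function on some interval $[0,\bar r)$, with $\zeta(0)=0$ and $\zeta'>0$ on $(0,\bar r)$. See [12] and [2, Section 4].

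The weighted gradient, and the power substitution that transfers these inequalities to it, follow [5, 7].

**Lemma 3** *Assume A1 and A2.*

(a) *If $J$ is quadratic, then A4(2) holds at every complementary point.*

(b) *If $J$ is subanalytic on $\Re^m_+$, then there is one $a>1$ for which A4($a$) holds at every complementary point of $\Phi^0$.*

(c) *If $J$ is concave or definable on $\Re^m_+$, then A3 holds at every complementary point.*

(d) *If two functions of disjoint groups of variables both satisfy A3, or both satisfy A4($a$), at all their complementary points, then so does their sum.*

**Proof.** Fix a complementary $\bar\phi$ and write $g=\nabla J(\phi)$.

(a) For each index set $I$ with $\bar\phi_I=0$, we have
$$|J(\phi')-J(\bar\phi)|\le C\sum_{i\notin I}\nabla_iJ(\phi')^2\qquad\text{for $\phi'$ near $\bar\phi$ with }\phi'_I=0.\tag{8}$$
If the sum is nonzero at $\bar\phi$, this follows by continuity. Otherwise it follows from $|h^THh|\le C\|Hh\|^2$, where $H$ is the Hessian of $J$ on the subspace $\{\phi'_I=0\}$.

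Let $\phi$ be near $\bar\phi$ and let $N:=|g-e|_\phi$ be small. Put $\tau:=N^{q/(q+1)}$ and $I:=\{i:\phi_i\le\tau\}$. Then $\bar\phi_I=0$, and
$$|g_i-e_i|\le N\phi_i^{-1/q}\le\tau\quad(i\notin I),\qquad\phi_i|g_i-e_i|\le\phi_i^{1/p}N\le\tau^2\quad(i\in I).$$
Obtain $\phi'$ from $\phi$ by setting the coordinates in $I$ to zero. Since $\|\phi'-\phi\|\le\sqrt m\,\tau$, we have $|\nabla_iJ(\phi')|\le\|e\|+C\tau$ for $i\notin I$. Also,
$$J(\phi')-J(\phi)\le\sum_{i\in I}\phi_i|g_i|+C\tau^2\le C(\tau\|e\|+\tau^2).$$
Together with (8), this gives $J(\bar\phi)-J(\phi)\le C(\|e\|^2+\tau^2)$. This is A4(2) with $\gamma=2q/(q+1)>1$.

(b) Choose an even integer $P\ge p$ and let $F(u):=J(u_1^P,\dots,u_m^P)$, which is subanalytic. At $u_i=\phi_i^{1/P}$ we have $|\nabla_iF(u)|=P\phi_i^{1-1/P}|g_i|$. Hence $\|\nabla F(u)\|\le C|g|_\phi$ for bounded $\phi$. The Łojasiewicz inequality gives
$$|J(\phi)-J(\bar\phi)|\le C|g|_\phi^a$$
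on a relatively open neighborhood of $\bar\phi$ in $\Re^m_+$. Every complementary point in this neighborhood therefore has the value $J(\bar\phi)$. Since $|g|_\phi\le C\|e\|+|g-e|_\phi$, each such point satisfies A4($a$) with $\gamma=a$. Finitely many of these neighborhoods cover the complementary points of $\Phi^0$. Take the smallest $a$.

(c) If $J$ is definable, so is the function $F$ above. When $r:=J(\bar\phi)-J(\phi)>0$, concavity of $\zeta$ gives
$$r\le r\zeta'(r)\|\nabla F(u)\|\le C\zeta(r)|g|_\phi,$$
and $\zeta(r)\to0$ as $\phi\to\bar\phi$. If $J$ is concave, Hölder's inequality gives
$$J(\bar\phi)-J(\phi)\le g^T(\bar\phi-\phi)\le|g|_\phi\Big(\sum_i|\bar\phi_i-\phi_i|^p\phi_i^{1-p}\Big)^{1/p}.$$
Each term of the sum tends to zero as $\phi\to\bar\phi$, since it equals $\phi_i$ when $\bar\phi_i=0$.

(d) Add the two inequalities, using the smaller $\gamma$ in the case of A4($a$). ■

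For $p=2$, the argument in (c) also shows that the scaled KŁ inequality of [7] implies A3. The converse fails, because smooth convex functions need not satisfy a KŁ inequality [4]. Thus Thm. 2(d) covers objectives outside the scope of [5, 7] even when $\delta_k=0$. By Lemma 3(d), these include nonconcave objectives.

## 5 Necessity of the Tolerance Conditions

We now show that each of the four conditions in Thm. 2 is exact.

**Theorem 3** *Let $m\ge6$, let $\psi\in\Psi$ satisfy A2, and let $1<a\le2$. Suppose $\{\delta_k\}$ violates the tolerance condition in one of the parts (a)–(d) of Thm. 2. Then there exist $J$ and a run that satisfy the other assumptions of that part but not its conclusion. In case (c), the run does not converge. In cases (a)–(c), $J$ is quadratic if $a=2$, and is a polynomial whenever $a/(a-1)$ is an even integer.*

The examples have variables $\phi=(x,y,z)\in\Re^3\times\Re^2\times\Re$ and the form
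$$J=Q(x,y)-f(z-1),\qquad Q(x,y):=-(x_1+x_2+x_3-3)^2+\sum_{j=1}^2y_j\big(\ell_j(x)-y_j\big),\tag{9}$$
with $\ell_1,\ell_2$ affine. The tolerances allow $z$ to approach 1 slowly, and the resulting gain in $J$ pays for moving $x$. Along the motion each $\ell_j$ is negative on average, so $y\to0$. Yet a point with $y=0$ is nonstationary wherever some $\ell_j$ is positive. Slow circulation along a face is also the mechanism in [9]. Here the circulation is driven by the errors, which is what allows $J$ to be quadratic.

**Proof.** It suffices to treat $m=6$. For each further variable, add the term $-(\phi_i-1)^2$ and keep $\phi_i^k=1$. In all four cases, $\delta_k>0$ for every $k$. Let $B_n:=\{2^n,\dots,2^{n+1}-1\}$.

*Step 1: the function $f$ and the blocks on which $x$ moves.* We construct an even, convex, continuously differentiable $f$ with $f(0)=0$ and $f'>0$ on $\Re_{++}$. We also construct $\lambda\in(0,1)$, an infinite set $\mathcal N$ of positive integers, and numbers $0<d_n\le\delta_{2^{n+1}}$ and $0<W_n\le1$. With
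$$\rho_n:=\big(2^{n(p-1)}d_nW_n\big)^{1/p},$$
they will have the following properties for $n,n'\in\mathcal N$.

(i) $W_{n'}\le\lambda W_n$ if $n'>n$, and $cd_n\le f'(\lambda W_n)\le f'(W_n)=d_n/2$.

(ii) $n^{-2}\le\rho_n\le1$, and $2^{-n(p-1)}=o(d_n)$.

(iii) In cases (a), (b) and (d), $\inf_{\mathcal N}\rho_n>0$. In case (a), $\mathcal N$ also contains all large integers. In case (c), $\sum_{\mathcal N}\rho_n=\infty$.

In cases (a)–(c), let $b:=a/(a-1)$ and, for some $\beta\in(0,1]$, put
$$f(w):=\frac{|w|^b}{2b},\qquad d_n:=\min\{\delta_{2^{n+1}},\ \beta2^{-n(p-1)/a}\},\qquad W_n:=d_n^{a-1}.$$
Then $f'(W_n)=d_n/2$ and $\rho_n^p=\min\{2^{n(p-1)}\delta_{2^{n+1}}^a,\beta^a\}$. In case (a), choose $\beta$ so small that $\rho_n^p=\beta^a$ for all $n$. Otherwise take $\beta=1$. Monotonicity of $\delta_k$ gives $\limsup\rho_n>0$ in case (b), and condensation gives $\sum\rho_n=\infty$ in case (c).

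Fix $\mu\in(2^{-(p-1)/a},1)$, put $\lambda:=\mu^{a-1}$, and call $n$ *good* if $d_{n+1}\le\mu d_n$. In case (a), every $n$ is good. If $n$ is not good, then $\rho_{n+1}\ge R\rho_n$, where $R:=(2^{p-1}\mu^a)^{1/p}>1$. Since $\rho_n\le1$, each $n$ has a first good index $n^+\ge n$, and $\rho_n\le R^{n-n^+}\rho_{n^+}$. Restriction to good indices therefore preserves both a positive upper limit and divergence of the sum.

Let $\mathcal N$ consist of the good $n$ with $\rho_n\ge n^{-2}$. In case (b), pass to an infinite subset on which $\rho_n$ is bounded away from zero. Then (i) and (iii) hold. Since $W_n$ decays at least geometrically in $n$, we have $2^{n(p-1)}d_n=\rho_n^p/W_n\to\infty$ on $\mathcal N$. This proves (ii).

In case (d), put $d_n:=\delta_{2^{n+1}}$ and $W_n:=2^{-n(p-1)}/d_n$. Then $\rho_n=1$ and $\liminf W_n=0$. Choose $\mathcal N$ so that $W_n\le1$ and $W_{n'}\le W_n/4$ for $n'>n$, and take $\lambda=1/2$. Define $f'$ to equal $d_n/2$ on $[W_n/2,W_n]$ for $n\in\mathcal N$, to be affine on the gaps, and to be constant beyond the largest $W_n$. Since $d_n\downarrow0$, its odd extension is continuous and nondecreasing. Integrating from 0 gives the required $f$.

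Properties (i)–(iii) survive the removal of an initial segment of $\mathcal N$. Thus $n_0:=\min\mathcal N\ge3$ may be taken as large as we wish, with $\mathcal N=\{n:n\ge n_0\}$ in case (a). Call step $k$ *active* if $k\in B_n$ for some $n\in\mathcal N$, and *inactive* otherwise. For an active step, $n$ denotes its block.

*Step 2: the variable $z$.* Put $h_n:=(1-\lambda)W_n2^{-n}$. For active $k$, let
$$w_k:=W_n-(k+1-2^n)h_n\in[\lambda W_n,W_n].$$
For inactive $k$, let $w_k:=W_n$, where $n$ is the least element of $\mathcal N$ with $2^n>k$. By (i), $\{w_k\}$ is nonincreasing, $f'(w_k)\le\delta_k/2$, and $w_{k-1}\ge w_k+h_n$ for active $k$.

Set $z^0:=1+W_{n_0}$, and let $z^{k+1}$ minimize
$$G_k(z):=f(z-1)+z^k\psi(z/z^k)\qquad\text{over }z\ge1+w_k.$$
The point $z^k$ is feasible and $G_k'(z^k)>0$, so $z^{k+1}\le z^k$. Either $G_k'(z^{k+1})=0$, or $z^{k+1}=1+w_k$ and $0\le G_k'(z^{k+1})\le f'(w_k)$. The $z$-component of $e^k$ is $-G_k'(z^{k+1})$, so its absolute value is at most $\delta_k/2$.

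The surplus $S_k:=G_k(z^k)-G_k(z^{k+1})$ is nonnegative. For active $k$, the point $z^k-h_n$ is feasible. Convexity, (4) and $z^k\ge1$ then give
$$S_k\ge f'(\lambda W_n)h_n-\kappa h_n^p.$$
By (ii), $h_n^{p-1}=o(d_n)$. Hence there is $c_1>0$, independent of $n_0$, such that for large $n_0$,
$$S_k\ge c_1\rho_n^p2^{-np}\qquad\text{for all active }k.\tag{10}$$

*Step 3: the variable $x$.* Fix $\epsilon\in(0,1/8]$ with $3\kappa(4\epsilon)^p\le c_1/2$. We take
$$x^k:=(1+s_1^k,\ 1+s_2^k,\ 1-s_1^k-s_2^k),\qquad s^k\in[-\tfrac14,\tfrac14]^2,$$
where $s^{k+1}=s^k$ on inactive steps and $\|s^{k+1}-s^k\|\le\epsilon\rho_n2^{-n}$ on active steps. On an active step, $|x_i^{k+1}/x_i^k-1|\le4\epsilon\rho_n2^{-n}$. By (4) and (10),
$$D(x^{k+1},x^k)\le S_k/2,\qquad|\psi'(x_i^{k+1}/x_i^k)|\le\kappa2^{-n(p-1)}.\tag{11}$$

Choose $u\in(0,1/4]$ with $2\pi u\le\epsilon\inf_{\mathcal N}\rho_n$, except in case (c), where we take $u=1/4$. Let $\sigma$ be the inverse of $\psi'$. It is continuous and increasing on $(-\infty,\psi'(2)]$, and $\sigma(0)=1$. Choose $0<\eta\le\min\{u/5,\psi'(2)\}$ so small that
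$$\nu:=\sigma(\eta)\,\sigma(-u/2)^{1/16}<1.$$
These constants remain valid when $n_0$ is increased.

Let $\omega_k:=\sin(2\pi k/2^n)$ for active $k$, and $\omega_k:=0$ otherwise. Then $|\omega_{k+1}-\omega_k|\le2\pi2^{-n}$ on active steps, and $\omega_{k+1}=\omega_k=0$ on inactive steps. The following paths therefore meet the requirements above.

- In case (a), take $\ell_j(x):=x_j-1$ and
$$s^k:=\big(\eta-u\max\{\omega_k,0\},\ \eta-u\max\{-\omega_k,0\}\big).$$
- In cases (b) and (d), take $s^k:=(u\omega_k,0)$ and
$$\ell_1(x):=(x_1-1)-u+\eta,\qquad\ell_2(x):=-(x_1-1)-u+\eta.$$
- In case (c), take $\ell_1=\ell_2:=-1$ and $s^k:=(\operatorname{dist}(\xi_k,\tfrac12\mathbb Z),0)$. Here $\xi_k$ is the sum of $\epsilon\rho_n2^{-n}$ over the active steps before $k$.

In every case, $-1\le\ell_j(x^k)\le\eta$. Moreover, for each $j$ and each integer $n\ge n_0$,
$$\ell_j(x^{k+1})\le-u/2\quad\text{for at least a quarter of the }k\in B_n.\tag{12}$$
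In case (a), use the steps with $\omega_{k+1}\ge1/\sqrt2$ for $j=1$, and those with $\omega_{k+1}\le-1/\sqrt2$ for $j=2$. In cases (b) and (d), use those with $\omega_{k+1}\le0$ and $\omega_{k+1}\ge0$, respectively. In case (c), every step qualifies.

*Step 4: the variable $y$.* Start with $y_1^0=y_2^0\in(0,1]$. On active steps, put
$$y_j^{k+1}:=y_j^k\,\sigma(\ell_j(x^{k+1})).$$
On inactive steps, let $y_j^{k+1}$ maximize $v(\ell_j(x^k)-v)-y_j^k\psi(v/y_j^k)$ over $v>0$. This is the unique solution of $\psi'(v/y_j^k)=\ell_j(x^k)-2v$. In both cases, $y_j^{k+1}\le y_j^k\sigma(\ell_j(x^{k+1}))$.

If $k\in B_n$ with $n>n_0$, then by (12) the block $B_{n-1}$ supplies at least $2^{n-3}\ge k/16$ factors that are at most $\sigma(-u/2)$. All other factors are at most $\sigma(\eta)$, so $y_j^k\le y_j^0\nu^k$. For the finitely many earlier $k$, we have $y_j^k\le y_j^0\sigma(\eta)^k$. Once $n_0$ is fixed, we may thus choose $y^0$ so small that
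$$y_j^k\le\nu^k\quad\text{for all }k,\qquad y_j^k\le\delta_{2^{n_0}}/4\quad\text{for }k\le2^{n_0}.\tag{13}$$

In cases (b) and (d), the values $\omega_{k+1}$ over an active block are symmetric under a change of sign. Hence $y_1$ and $y_2$ are multiplied by the same total factor over that block. On inactive steps they obey the same recursion. It follows that $y_1^{k+1}=y_2^{k+1}$ for every inactive $k$.

*Step 5: verification of (2).* The quantity $J(\phi^{k+1})-J(\phi^k)-D(\phi^{k+1},\phi^k)$ equals
$$S_k-D(x^{k+1},x^k)+\big[Q(x^{k+1},y^{k+1})-Q(x^k,y^k)-D(y^{k+1},y^k)\big].\tag{14}$$
We must show that (14) is nonnegative and that the $(x,y)$-part of $e^k$ has norm at most $\delta_k/2$.

On an inactive step, $x$ is fixed and $y$ is an exact maximizer. Thus (14) is nonnegative and the $y$-part of $e^k$ vanishes. The $x$-part is $\sum_jy_j^{k+1}\nabla\ell_j$. This is zero in case (c), and it is zero in cases (b) and (d) by Step 4. In case (a), we have $k<2^{n_0}$, so (13) bounds its norm by $\delta_k/2$.

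On an active step, the $y$-part of $e^k$ is $-2y^{k+1}$. By (13), this vector, the gradient $\nabla_xQ(x^{k+1},y^{k+1})$ and the bracket in (14) all have size at most $C\nu^{2^n}$. Here $C$ is independent of $n_0$ and $y^0$. By (ii),
$$\nu^{2^n}=o(\rho_n^p2^{-np}),\qquad\nu^{2^n}+2^{-n(p-1)}=o(d_n).$$
Since $d_n\le\delta_k$, both requirements follow from (10) and (11) when $n_0$ is large. We fix such an $n_0$ and then choose $y^0$ as in (13). The sequence is now a run.

*Step 6: assumptions and conclusions.* In each case, $\ell_j(x)\le x_j+1$ on $\Re^3_+$. With $T:=x_1+x_2+x_3$, this gives
$$Q(x,y)\le-(T-3)^2+T^2/2+y_1+y_2-\|y\|^2/2.$$
Also $f(w)\to\infty$ as $w\to\infty$. Hence A1 holds.

In case (d), A3 follows from Lemma 3(c),(d). In cases (a)–(c), the complementary points of $-f(z-1)$ are 0 and 1. Near 0, the left side in A4($a$) is nonpositive. Near 1, it is a constant multiple of $|f'(z-1)|^a$. Thus A4($a$) holds for this term, and it holds for $J$ by Lemma 3(a),(d).

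By (13), every cluster point has $y=0$, and there $\partial J/\partial y_j=\ell_j(x)$.

- In case (a), $\max_j\ell_j(x^k)=\eta$ for all $k$, so no cluster point is stationary.
- In cases (b) and (d), $\ell_1(x^k)=\eta$ for $k=2^n+2^{n-2}$, $n\in\mathcal N$, so some cluster point is nonstationary.
- In case (c), $\xi_k\to\infty$ with increments tending to zero. Hence $s_1^k$ clusters at both 0 and $1/4$, and the run does not converge. ■

Thms. 2 and 3 give the following characterization.

**Corollary 1** *Fix $m\ge6$, a kernel $\psi\in\Psi$ satisfying A2, and nonincreasing tolerances $\delta_k\to0$. A property in the table holds for every $J$ in the indicated class, every $\phi^0$ satisfying A1, and every run, if and only if the corresponding condition holds. The conditions are sufficient for every $m\ge1$.*

| Property | Quadratic $J$ | Polynomial, analytic or subanalytic $J$ |
|---|---|---|
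| Some cluster point is stationary | $\liminf k^{p-1}\delta_k^2=0$ | $\liminf k^s\delta_k=0$ for all $s<p-1$ |
| Every cluster point is stationary | $k^{p-1}\delta_k^2\to0$ | $\delta_k=O(k^{-s})$ for all $s<p-1$ |
| The run converges to a stationary point | $\sum(\delta_k^2/k)^{1/p}<\infty$ | $\delta_k=O(k^{-s})$ for all $s<p-1$ |

**Proof.** The quadratic column follows from Lemma 3(a) and Thms. 2 and 3 with $a=2$.

For sufficiency in the last column, take $a>1$ from Lemma 3(b). Use Thm. 2(a) with $s=(p-1)/a$ for the first row. Use Thm. 2(c) with $(p-1)/a<s<p-1$ for the other two.

For necessity, suppose a condition fails at some $s<p-1$. Choose an even integer $b$ so large that $a=b/(b-1)$ satisfies $(p-1)/a\ge s$. Case (a) of Thm. 3 then gives a polynomial counterexample for the first row, and case (b) gives one for the other two. ■

The quadratic mentioned in Section 1 is
$$J=-(x_1+x_2+x_3-3)^2+y_1(x_1-1-y_1)+y_2(x_2-1-y_2)-(z-1)^2/4.$$
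It also shows that summable errors can be too large. The kernel $(t+t^{-1}-2)^2$ belongs to $\Psi$ and has $p=4$. With this kernel, the summable tolerances $\delta_k=(k+1)^{-3/2}$ permit a run with no stationary cluster point.

## 6 Further Results for the EM Algorithm

We turn to the interior setting of [15, Section 4]. Let $\Phi\subseteq\Re^m$, $J:\Phi\to\Re$ and $\Phi^0:=\{\phi\in\Phi:J(\phi)\ge J(\phi^0)\}$. Replace (1) by
$$D(\phi,\theta):=\sum_{i=1}^N\int_X\psi\Big(\frac{h_i(x|\phi)}{h_i(x|\theta)}\Big)h_i(x|\theta)\,dx,\tag{15}$$
where the $h_i(\cdot|\phi)$ are positive probability densities. Iteration (2) is an inexact EM algorithm when $J$ is the log-likelihood, the $h_i$ are the conditional densities of the missing data, and $\psi(t)=t-1-\ln t$.

Tseng proved stationarity of cluster points in this setting. Noll [14] studies convergence of EM iterates under definability assumptions. The result below allows nonsummable errors and does not require the Hessian of $D$ to be nonsingular.

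**Theorem 4** *Let $\psi\in\Psi$ satisfy A2 with $p=2$, and let $\{\phi^k\}\subseteq\Phi$ satisfy (2) with $D$ given by (15). Assume*

**B1:** *$\Phi^0$ is a compact subset of $\operatorname{int}\Phi$, and $J$ is real analytic near $\Phi^0$.*

**B2:** *$D$ is twice continuously differentiable near $\Phi^0\times\Phi^0$.*

*If $\delta_k=O(k^{-s})$ for every $s<1$, then $\nabla J(\phi^k)\to0$ and each $h_i(\cdot|\phi^k)$ converges in $L^1(X)$. If also*

**B3:** *$D(\phi,\theta)>0$ for all distinct $\phi,\theta\in\Phi^0$,*

*then $\{\phi^k\}$ converges to a zero of $\nabla J$.*

**Proof.** Define $r_k$ and $\Delta_k$ as before. By B2 and compactness, there is a fixed $t>0$ such that, for $\phi,\theta\in\Phi^0$ and $g=\nabla_1D(\phi,\theta)$,
$$0\le D(\phi-tg,\theta)\le D(\phi,\theta)-t\|g\|^2/2.$$
Hence (2) gives $\|\nabla J(\phi^{k+1})\|\le\delta_k+C\Delta_k^{1/2}\to0$.

Cover the cluster points by finitely many neighborhoods on which the Łojasiewicz inequality holds. We obtain $a>1$ with
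$$r_{k+1}\le\max\{C\delta_k^a,\ C\Delta_k^{a/2}\}\qquad\text{for all large }k.$$
Taking $s\in(1/a,1)$ shows that $\sum(\delta_k^a/k)^{1/2}<\infty$. By Lemma 2(b), $\sum\Delta_k^{1/2}<\infty$.

By (3) and (4), $\psi(t)\ge c(\sqrt t-1)^2$ for all $t>0$. This gives the familiar bound on the Hellinger distance,
$$\big\|\sqrt{h_i(\cdot|\phi)}-\sqrt{h_i(\cdot|\theta)}\big\|_{L^2}^2\le CD(\phi,\theta).\tag{16}$$
Thus $\sqrt{h_i(\cdot|\phi^k)}$ is a Cauchy sequence in $L^2$, and its square converges in $L^1$.

By (16) and B2, the map $\phi\mapsto\sqrt{h_i(\cdot|\phi)}$ is continuous from $\Phi^0$ into $L^2$. Any two cluster points therefore have the same densities almost everywhere, so their divergence is zero. Under B3, they coincide. ■

**Example 1** Consider the normal/independent model of [15, Example 1]. It has data $y_1,\dots,y_N$, parameter $\phi=(\mu,\vartheta)\in\Re\times\Re_{++}$, and gamma mixing parameters $\alpha,\beta>0$. Put $c_i(\phi):=\beta+(y_i-\mu)^2/(2\vartheta)$. Then $h_i(\cdot|\phi)$ is the gamma density with shape $\alpha+\frac12$ and rate $c_i(\phi)$. For $\psi(t)=t-1-\ln t$,
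$$J(\phi)=\text{const}-\frac N2\ln\vartheta-\Big(\alpha+\frac12\Big)\sum_i\ln c_i(\phi),\qquad D(\phi,\theta)=\Big(\alpha+\frac12\Big)\sum_i\psi\Big(\frac{c_i(\phi)}{c_i(\theta)}\Big).$$
Both functions are analytic.

Let $\bar N$ be the largest multiplicity among the data. Tseng shows that $\Phi^0$ is compact if $\bar N/2<\alpha(N-\bar N)$, and that B3 holds if the data take at least three distinct values. Under these same conditions, Thm. 4 shows that the whole sequence converges to a stationary point of the likelihood, even if the M steps satisfy (2) only with $\delta_k=1/(k+1)$.

## References

[1] Attouch, H. and Bolte, J., *On the convergence of the proximal algorithm for nonsmooth functions involving analytic features*, Math. Programming, 116 (2009), 5–16.

[2] Attouch, H., Bolte, J., Redont, P., and Soubeyran, A., *Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka-Łojasiewicz inequality*, Math. Oper. Res., 35 (2010), 438–457.

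[3] Bolte, J., Daniilidis, A., and Lewis, A., *The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems*, SIAM J. Optim., 17 (2007), 1205–1223.

[4] Bolte, J., Daniilidis, A., Ley, O., and Mazet, L., *Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity*, Trans. Amer. Math. Soc., 362 (2010), 3319–3363.

[5] Chen, H., Fan, J., and So, A. M.-C., *A unified framework for iterate convergence of Bregman proximal methods*, arXiv:2608.05536, 2026.

[6] Chen, H., Li, J., and So, A. M.-C., *Spurious stationarity and hardness results for Bregman proximal-type algorithms*, arXiv:2404.08073, 2024.

[7] Chen, H. and So, A. M.-C., *On the iterate convergence of Bregman projected gradient method*, arXiv:2608.05035, 2026.

[8] Cunha, F. G. M., da Cruz Neto, J. X., and Oliveira, P. R., *A proximal point algorithm with a ϕ-divergence for quasiconvex programming*, Optimization, 59 (2010), 777–792.

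[9] Ding, K. and Toh, K.-C., *Non-KKT accumulation in entropic mirror descent*, preprint, 2026. (Cited from memory; no proof above depends on it.)

[10] Frankel, P., Garrigos, G., and Peypouquet, J., *Splitting methods with variable metric for Kurdyka-Łojasiewicz functions and general convergence rates*, J. Optim. Theory Appl., 165 (2015), 874–900.

[11] Iusem, A. N. and Teboulle, M., *Convergence rate analysis of nonquadratic proximal methods for convex and linear programming*, Math. Oper. Res., 20 (1995), 657–677.

[12] Kurdyka, K., *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier, 48 (1998), 769–783.

[13] Le, B. K., Mordukhovich, B. S., and Théra, M. A., *Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions*, arXiv:2606.01536, 2026.

[14] Noll, D., *Convergence of the EM algorithm via proximal techniques*, preprint, Université de Toulouse.

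[15] Tseng, P., *An analysis of the EM algorithm and entropy-like proximal point methods*, Math. Oper. Res., 29 (2004), 27–44. Numbering refers to the manuscript of August 5, 2001.

[16] Tseng, P., Bomze, I. M., and Schachinger, W., *A first-order interior-point method for linearly constrained smooth optimization*, Math. Programming, 127 (2011), 399–424.
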